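# Graph-Parameterized Capacity by Counting: An Exact Construction for Latent Multi-Hop Recall

Claude

*Autonomous unpublished manuscript*

## Abstract

How much analysis does it take to store multi-hop knowledge-graph queries in a gated key–value memory? Anonymous (2026) showed that dimension $O(W^2\log(N/\eta))$ suffices, where $W$ is the realizable width, $N$ the code count, and $\eta$ the slack. Their proof draws random spherical codes and bounds the interference among vertex, label, and slot codes. We prove the same theorem, in the same model, by one greedy count and one induction. Vertices receive scaled zero–one codes, labels are compared exactly in three further coordinates, and slots need no codes. Every gate then evaluates an integer that is positive exactly when the gate should open. The proof uses no probability, concentration inequality, or error terms.

## 1 Introduction

A memory that answers a chain query without emitting intermediate vertices must carry those vertices in its state. When a relation branches, it must carry several at once, because a later relation decides which branch survives. The main result of Anonymous (2026, Theorem 1) bounds the cost of doing so. It uses at most one table entry per stored (fact, position) pair, in a dimension quadratic in the number of simultaneous paths.

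An entry should fire when its vertex is present in the state and its label is the one requested. The original proof tests both conditions with nearly orthogonal vectors in a common space, so each test perturbs the other. Most of that proof's margin lemma is spent controlling these perturbations. Yet only vertices are ever superposed. A block receives a single label, and its slot is already known. We use this asymmetry in two ways.

1. **One membership test.** Nonnegative codes with small overlaps detect a vertex in a sum of at most $W$ codes. A greedy count produces them (Lemma 1), and the same test serves the gates and the output head.
2. **An exact label test.** Three coordinates subtract a multiple of $(m-m')^2$ from the score when an entry labeled $m$ is probed with label $m'$. A wrong label closes the gate, and the right label leaves the score unchanged.

Section 3 states the theorem. Appendix A contains the whole proof, which invokes no outside result.

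## 2 Related Work

The only earlier proof of Theorem 1 that we know is that of Anonymous (2026, Appendix F). We keep its table layout, which merges parallel branches into one entry, and its idea of following the reachable vertices as a sum of codes. We replace its codes, its keys, and its margin analysis. Ravfogel et al. (2026, Theorem 4.3) give a key–value construction for bijective relations, where no branching occurs. Tracking the active states of an automaton in superposition is familiar in vector symbolic architectures (Kleyko et al., 2022). Thomas et al. (2021, Theorem 2) decode set membership from a sum of incoherent codes, and Garg et al. (2026) prove nearly matching dimension bounds for linear readouts of sparse features.

Both of our tools are borrowed. Lemma 1 combines the greedy codes of Gilbert (1952) with the one-hot encoding of Kautz & Singleton (1964). The resulting set systems are designs of the kind used by Nisan & Wigderson (1994), and Porat & Rothschild (2008) efficiently construct codes of the same order of size. Comparing integers through quadratic features is a standard device in attention constructions (Barceló et al., 2024; Strobl et al., 2024, Lemma B.1). Our contribution is to combine these tools so that the margin analysis is no longer needed.

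## 3 Structural Sufficiency with Exact Gates

### 3.1 Setup

The definitions are those of Anonymous (2026), including the model conventions of their Appendix F.

Let $\mathcal G=(V,E,R)$ be a finite graph with facts $E\subseteq V\times R\times V$. A *chain query* is a tuple $q=(v_0,r_1,\dots,r_j)$ with $1\le j\le k$. Its *witnesses* are the paths from its head $v_0$ that spell $r_1\cdots r_j$, and $\mathrm{ans}(q)$ is the set of their endpoints. Fix a distribution $\mu$ on the set $\mathcal Q_k$ of queries that have a witness. Write $V_{\rm heads}$ for the set of heads of queries in $\mathrm{supp}\,\mu$.

**Definition 1** (Faithfulness and coverage). A memory is *$\varepsilon$-faithful at coverage $\gamma$* if, for $q\sim\mu$, it outputs a vertex outside $\mathrm{ans}(q)$ with probability at most $\varepsilon$ and outputs the abstention symbol $\bot$ with probability at most $1-\gamma$. The least parameter count of such a memory is $\mathsf{Suff}_{\sf param}$. The slack is $\eta=\min(\varepsilon,1-\gamma)\in(0,1]$.

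**Definition 2** (Retained closure and decompositions). The *retained closure* is a fixed smallest set of queries of mass at least $\gamma$. By minimality it lies in $\mathrm{supp}\,\mu$. Each retained query has a fixed reference witness.

An *admissible decomposition* $\mathcal D$ has a dictionary $\mathcal M_{\mathcal D}$ of relation strings, called *macros*, and cuts each reference witness into consecutive pieces. A piece is recorded as $(u,m,v)$, where $u$ and $v$ are its ends and the *label* $m\in R\cup\mathcal M_{\mathcal D}$ is what it spells. Let $K_{\mathcal D}\le k$ be the largest number of pieces in a witness, and put

$$B_i(u,m)=\{v:(u,m,v)\text{ is the $i$-th piece of some reference witness}\},\qquad H_k^{\mathcal D}=\sum_{i,u,m}|B_i(u,m)|.$$

The union of the sets $B_i(u,m)$ is $V_{\rm values}(\mathcal D)$, so $|V_{\rm values}(\mathcal D)|\le H_k^{\mathcal D}$. Let $H_k^{\mu,\gamma}$ be the value of $H_k^{\mathcal D}$ when every piece is a single fact, and let $S_k^{\mu,\gamma}=H_k^{\mu,\gamma}-\min_{\mathcal D}H_k^{\mathcal D}$.

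A query reaches the memory already parsed as $(v_0;m_1,\dots,m_K)$, with $1\le K\le k$. These labels concatenate to its relation string. For a retained query they are the labels of its pieces. As in the original theorem, the parser and dictionary are not counted among the memory parameters.

**Definition 3** (Realizable width). A *realizable path* for $(v_0;m_1,\dots,m_i)$ is a sequence $v_0,v_1,\dots,v_i$ with $v_j\in B_j(v_{j-1},m_j)$ for $1\le j\le i$. The width $W_{\mathcal D}\ge1$ is the largest number of such paths, over all vertices $v_0$, all $0\le i\le k$, and all label strings.

**Definition 4** (Model class $\mathcal M_{\rm geo}(k,d)$). A configuration consists of vertex and label codes $\phi(\cdot)\in\mathbb R^d$, slot offsets $\beta_i\in\mathbb R^d$, a bias $b$, and tables $T_1,\dots,T_k$ of key–value pairs $(\kappa,\nu)\in\mathbb R^d\times\mathbb R^d$. From $x_0=\phi(v_0)$ it computes, for $i=1,\dots,K$,

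$$p_i=\frac1{\sqrt3}\Big(\frac{x_{i-1}}{W_{\mathcal D}}+\phi(m_i)\Big)+\beta_i,\qquad x_i=\sum_{(\kappa,\nu)\in T_i}\nu\;\sigma\Big(\frac{\langle p_i,\kappa\rangle-b}{c}\Big),\tag{1}$$

where $\sigma(s)=\min(\max(s,0),1)$ and $c=d/(9W_{\mathcal D})$. The output head emits any $v\in V_{\rm values}(\mathcal D)$ with $\langle x_K,\phi(v)\rangle\ge d/2$, and emits $\bot$ if there is none. The parameter count is $O(d)$ for each table entry, code, and offset $\beta_i$ with $i\le K_{\mathcal D}$, plus $O(d^2)$ for shared maps.

### 3.2 Upper bound

**Theorem 1** (Anonymous, 2026, with an explicit constant). *Fix a constant $C\ge22$. For an admissible $\mathcal D$, let*

$$N_{\mathcal D}=H_k^{\mathcal D}+|V_{\rm heads}|+|R|+|\mathcal M_{\mathcal D}|+K_{\mathcal D}+1,\qquad d_{\mathcal D}=\big\lceil C\,W_{\mathcal D}^2\ln(N_{\mathcal D}/\eta)\big\rceil .$$

*Some configuration in $\mathcal M_{\rm geo}(k,d_{\mathcal D})$ answers every retained query correctly and gives no wrong answer on $\mathrm{supp}\,\mu$. It is therefore $\varepsilon$-faithful at coverage $\gamma$. Its parameter count is*

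$$P_{\mathcal D}=O\Big(d_{\mathcal D}^2+\big(H_k^{\mathcal D}+|V_{\rm heads}|+|V_{\rm values}(\mathcal D)|+|R|+|\mathcal M_{\mathcal D}|+K_{\mathcal D}\big)d_{\mathcal D}\Big).\tag{2}$$

*Consequently:*

*(i) $\mathsf{Suff}_{\sf param}$ is bounded by the minimum of (2) over $\mathcal D$.*

*(ii) Call $\mathcal D$ workload-dominant if $H_k^{\mathcal D}\ge d_{\mathcal D}$ and $H_k^{\mathcal D}\ge|V_{\rm heads}|+|V_{\rm values}(\mathcal D)|+|R|+|\mathcal M_{\mathcal D}|+K_{\mathcal D}$. For such $\mathcal D$,*

$$P_{\mathcal D}=O(H_k^{\mathcal D}d_{\mathcal D})=O\big(H_k^{\mathcal D}W_{\mathcal D}^2\log(N_{\mathcal D}/\eta)\big).$$

*(iii) If a minimizer $\mathcal D^*$ of $H_k^{\mathcal D}$ is workload-dominant and has $W_{\mathcal D^*}=1$, then*

$$P_{\mathcal D^*}=O\big((H_k^{\mu,\gamma}-S_k^{\mu,\gamma})\log(N_{\mathcal D^*}/\eta)\big).$$

The proof (Appendix A) chooses keys for which the argument of each gate is an overlap count minus a label penalty and a threshold. A block then performs exactly one step of a search along realizable paths. Table 1 shows what this removes.

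*Table 1: Steps of the two proofs.*

| Step | Anonymous (2026) | Appendix A |
|---|---|---|
| Codes | Spherical tail bound and union bound over vertex, label, and slot codes | One count of words, for vertices only |
| Gate score | Three aligned terms and an estimate of the cross terms | One integer identity |
| Gate decision | Margins for one matched and three unmatched cases | The labels differ, or Lemma 1 applies |
| Decoding | Two further estimates | Lemma 1 again |

## 4 Conclusion and Future Work

The capacity upper bound follows from a classical superimposed code once labels are tested in their own coordinates. The factor $W^2\log N$ is the product of a word length $O(W\log N)$ and an alphabet size $O(W)$. Like Theorem 1 itself, our argument concerns the existence of a configuration. The original analysis also shows that random spherical codes succeed, which we do not reprove. We do not address that paper's lower bound or composition theorem. It would be interesting to know whether allowing errors on an $\varepsilon$ fraction of queries can lower the dependence on $W$, since neither proof uses that freedom.

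## A Proof of Theorem 1

**A.1 (Codes).**

**Lemma 1** (Membership). *Let $W,t\ge1$ be integers, let $\ell=Wt$, and let $U$ be a set with $|U|\le2^t$. There are vectors $z_u\in\{0,1\}^{6W\ell}$, $u\in U$, each with $\ell$ ones, such that for all $0\le s\le W$ and all $u,u_1,\dots,u_s\in U$, repetitions allowed,*

$$\langle z_{u_1}+\dots+z_{u_s},\,z_u\rangle\ge\ell\iff u\in\{u_1,\dots,u_s\}.$$

*Proof.* Consider words of length $\ell$ over an alphabet of $6W$ letters. The fraction of words that agree with a given word in at least $t$ positions is at most

$$\binom{\ell}{t}(6W)^{-t}\le\frac{t^t}{t!\,6^t}\le\Big(\frac e6\Big)^t<2^{-t}.$$

We can therefore assign words to the elements of $U$ one at a time, each agreeing with every earlier word in fewer than $t$ positions. Let $z_u$ be the indicator vector of the $\ell$ (position, letter) pairs of the word assigned to $u$. Inner products then count agreements. If $u$ is among the $u_j$, one term $\langle z_{u_j},z_u\rangle$ equals $\ell$ and the others are nonnegative. Otherwise their sum is at most $W(t-1)<\ell$. □

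**A.2 (Construction).** Fix $\mathcal D$ and drop it from the notation. Apply Lemma 1 with the width $W$, the set $U=V_{\rm heads}\cup V_{\rm values}$, and $t=\lceil\log_2N\rceil$. This is allowed because $|U|\le N$. Both ends of every piece lie in $U$, since a piece starts at a query head or where the preceding piece ends. As $N\ge2$,

$$6W\ell+3=6W^2t+3\le15W^2\log_2N\le22W^2\ln N\le d.$$

Pad the vectors $z_u$ with zeros to length $d-3$, and identify the labels with distinct integers. Set $\lambda=\sqrt{d/(2\ell)}$ and

$$\phi(u)=\lambda\,(z_u;\,0,0,0),\qquad\phi(m)=\frac\lambda W\,(0;\,1,m,m^2),\qquad\beta_i=0,\qquad b=c(\ell-1).$$

For each nonempty $B_i(u,m)$, put into $T_i$ the entry

$$\kappa=\frac{\sqrt3\,Wc}{\lambda}\,\big(z_u;\,-W\ell m^2,\ 2W\ell m,\ -W\ell\big),\qquad\nu=\sum_{v\in B_i(u,m)}\phi(v).$$

The scalar prefactors only cancel the normalizations in Definition 4. If $x_{i-1}=\lambda(y;0,0,0)$, then $p_i=\frac{\lambda}{\sqrt3W}(y;1,m_i,m_i^2)$, so the gate of this entry has argument

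$$\frac{\langle p_i,\kappa\rangle-b}{c}=\langle y,z_u\rangle-W\ell\,(m-m_i)^2-(\ell-1).\tag{3}$$

**A.3 (Propagation).** Take any $q\in\mathrm{supp}\,\mu$, parsed as $(v_0;m_1,\dots,m_K)$. Let $F_i$ be the set, possibly empty, of endpoints of realizable paths for $(v_0;m_1,\dots,m_i)$. We show by induction that

$$x_i=\phi(u_1)+\dots+\phi(u_s)\quad\text{for some list with } s\le W\text{ and }\{u_1,\dots,u_s\}=F_i.\tag{4}$$

This holds for $x_0=\phi(v_0)$. Assume it for $i-1$. Then $y$ is a sum of at most $W$ vectors from Lemma 1, so (3) is an integer and $\langle y,z_u\rangle\le W\ell$. If $m\ne m_i$, this integer is at most $0$. If $m=m_i$, Lemma 1 says that it is positive exactly when $u\in F_{i-1}$. Since $\sigma$ is $1$ on positive integers and $0$ on all other integers,

$$x_i=\sum_{u\in F_{i-1}}\ \sum_{v\in B_i(u,m_i)}\phi(v).$$

The pairs $(u,v)$ in this sum are exactly the last steps of the realizable paths for $(v_0;m_1,\dots,m_i)$. So there are at most $W$ of them, and their second components form $F_i$. This proves (4).

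**A.4 (Output and parameter count).** Write $x_K=\lambda(y;0,0,0)$. The output score of $v$ is $\langle x_K,\phi(v)\rangle=\frac d{2\ell}\langle y,z_v\rangle$. By (4) and Lemma 1, it reaches $d/2$ exactly when $v\in F_K$. Since $F_K\subseteq V_{\rm values}$, the memory outputs an element of $F_K$, or abstains if $F_K$ is empty.

Each step of a realizable path comes from a path in $\mathcal G$ that spells its label, so $F_K\subseteq\mathrm{ans}(q)$ and no answer is wrong. If $q$ is retained, its own pieces form a realizable path, so $F_K\ne\emptyset$. The memory therefore abstains with probability at most $1-\gamma$.

There is one entry for each nonempty $B_i(u,m)$, so $\sum_i|T_i|\le H_k^{\mathcal D}$. Codes are stored only for $U$ and the labels. Definition 4 now gives (2), and minimizing over $\mathcal D$ gives (i). Under workload dominance the expression inside (2) is at most $3H_k^{\mathcal D}d$, which gives (ii). Substituting $W=1$ and $H_k^{\mathcal D^*}=H_k^{\mu,\gamma}-S_k^{\mu,\gamma}$ gives (iii). □

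**Remark 1** (Code norms). Theorem 1 places no condition on the norms of the codes. If codes of norm $\sqrt d$ are wanted, as in the original construction, they cost only a larger $C$. Apply Lemma 1 with $2W$ in place of $W$, so that $\ell=2Wt$, and take $\lambda=\sqrt{d/\ell}$. Vertex codes then have norm $\sqrt d$, and A.3 is unchanged. Output scores are at least $d$ on $F_K$ and at most $\lambda^2W(t-1)<d/2$ elsewhere. Next, shrink the three label coordinates by a common factor until all label codes have norm at most $\sqrt d$, and enlarge the matching key coordinates by the same factor. Finally, bring the label codes and the slot codes $\sqrt3\,\beta_i$ up to norm $\sqrt d$ in one spare coordinate on which all keys vanish. Identity (3) still holds.
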